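\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,appendix}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\HCT}{\textit{HCT}}
\newcommand{\HCTiid}{\textit{HCT}-iid}
\newcommand{\HCTgamma}{\textit{HCT}-$\Gamma$}
\newcommand{\X}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\calE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis of HCT under Correlated Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the regret bound of Azar, Lazaric and Brunskill for the high confidence tree (HCT) algorithm with history-dependent rewards. With probability $1-\delta$, the regret after any number $n$ of steps is $O\big((\log(n/\delta))^{1/(d+2)}n^{(d+1)/(d+2)}\big)$, where $d$ is the near-optimality dimension. The algorithm, its tuning and the rate, including the power of the logarithm, are unchanged. The proof consists of two lemmas. One obtains all the confidence intervals by applying Markov's inequality to a single potential. The other is deterministic and bounds the regret of each node from its last episode alone. The only probabilistic result we import is the Hoeffding--Azuma inequality.
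\end{abstract}

\section{Introduction}\label{s:intro}

We study the $\X$-armed bandit problem in which the reward of an arm may depend on everything that happened before it is pulled. Policy search in a Markov decision process (MDP) is the standard example. For this problem \citet{ALB14} designed the algorithm \HCTgamma{}. Their main theorem (their Thm.~2) states that, under a mixing condition, its regret has the order known for independent rewards \citep{KSU08,BMSS11}.

The original proof has many parts. It bounds the depth of the tree, derives a tail inequality for rewards spread over several episodes, absorbs the resulting bias terms, and takes a union bound over all sample sizes and all nodes of a complete tree. It then treats separately the steps at which confidence fails, the noise, and the gaps of the selected arms, the last with a summation lemma of \citet{JOA10}. The later analyses of \HCT{} that we know of concern independent noise \citep{SKV19,LWCS21}. \citet{KS24} allow correlated rewards, but for a different algorithm, in uniformly ergodic Lipschitz MDPs and up to polylogarithmic factors.

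Our starting point is that the episodes of a node can be analyzed one at a time. If they have lengths $m_1,\dots,m_K$ and centered total rewards $Y_1,\dots,Y_K$, then by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\frac{(Y_1+\dots+Y_K)^2}{m_1+\dots+m_K}\le \frac{Y_1^2}{m_1}+\dots+\frac{Y_K^2}{m_K}.
\end{equation}
Each term on the right has a bounded exponential moment, bias included. The inequality may lose a factor $K$, but $K$ is logarithmic in time, and the confidence radius of \HCT{} already pays for a logarithm. This gives one potential that controls all nodes and sample sizes together, with no bound on the depth. We then bound the realized regret of a node directly from its last episode, so that no sum over steps or episodes is needed.

Sect.~\ref{s:prelim} and Sect.~\ref{s:alg} recall the model and the algorithm, and Sect.~\ref{s:main} states the results. The complete proof of the main theorem is in App.~\ref{app:det} and App.~\ref{app:corr}. App.~\ref{app:iid} adds the few lines needed for the iid variant.

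\section{Preliminaries}\label{s:prelim}

\noindent\textbf{The optimization problem.} At step $t=1,2,\dots$ the learner chooses an arm $x_t$ from a measurable space $\X$. It observes a reward $r_t\in[0,1]$ and possibly a context, whose joint law may depend on $x_t$ and on the whole past. We write $\F_t$ for the history of the first $t$ steps.

\begin{asm}[Finite mixing time]\label{asm:mix}
There are $f:\X\to[0,1]$ and $\Gamma\ge0$ such that, after any history of any length $s$, if an arm $x$ is pulled at each of the next $m$ steps, then
\[
\Big|\E\Big[\sum\nolimits_{t=s+1}^{s+m}\big(r_t-f(x)\big)\,\Big|\,\F_s\Big]\Big|\le\Gamma .
\]
\end{asm}

The function $f$ is assumed to attain its maximum $f^*$ at some $x^*$, and the regret is $R_n=nf^*-\sum_{t\le n}r_t$.

\medskip
\noindent\textbf{The cover tree.} Each node $v$ of an infinite binary tree carries a cell $\calP_v\subset\X$ and an arm $x_v\in\calP_v$. The cell of the root is $\X$, and every cell is partitioned by the cells of its two children. Fix $\nu_1,\nu_2>0$ and $\rho\in(0,1)$. For a node $v$ of depth $h$ we put
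\[
\eps_v=\nu_1\rho^h,\qquad \Delta_v=f^*-f(x_v).
\]

\begin{asm}[Local smoothness]\label{asm:smooth}
If $x^*\in\calP_v$, then $\Delta_v\le\eps_v$.
\end{asm}

\begin{asm}[Near-optimality dimension]\label{asm:dim}
There are $C>0$ and $d\ge0$ such that, for every $h$, at most $C(\nu_2\rho^h)^{-d}$ nodes $v$ of depth $h$ satisfy $\Delta_v\le3\eps_v$.
\end{asm}

\noindent\textbf{Relationship to the original assumptions.} Asm.~\ref{asm:mix} is Asm.~2 of \citet{ALB14}, and it implies their ergodicity assumption. Asm.~\ref{asm:smooth} follows from their Asm.~4(a,d), which gives $\Delta_v\le\ell(x^*,x_v)\le\operatorname{diam}(\calP_v)\le\eps_v$ for a dissimilarity $\ell$.

Asm.~\ref{asm:dim} is their Asm.~5 in the form in which they use it (their App.~A, Step~3). They word it as a bound $C(\nu_2\rho^h)^{-d}$ on the number of $\ell$-balls of radius $\nu_2\rho^h$ needed to cover the $3\nu_1\rho^h$-optimal arms, and they take this to bound the number of nodes. That step is valid when $\ell$ is symmetric and the arms $x_v$ are the centers of the disjoint balls of their Asm.~4(b,c): a covering ball containing two such arms would have its own center in both of their balls. Without some link between $\ell$ and the arms $x_v$, the covering wording cannot give the theorem, so we state the count itself.\footnote{Take $\X=[0,1]$ with dyadic cells and irrational arms $x_v$. Let $\ell(x,x')=0$ if both points are irrational, and $\ell(x,x')=|x-x'|$ otherwise. Given a $1$-Lipschitz $g:[0,1]\to[\frac12,1]$ with a rational maximizer $x^*$, let $f=g$ on the irrationals and $f(x)=\max\{0,g(x^*)-|x-x^*|\}$ on the rationals. Their Asm.~4 and the covering wording hold with $d=0$ and absolute constants, since one ball covers all irrationals. Yet \HCT{} sees only $g$, and the worst-case regret over such $g$ is $\Omega(n^{2/3})$ \citep[Ch.~4]{Sli19}.} \citet{GVM15} likewise define the dimension by counting cells.

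\medskip
\noindent\textbf{The Hoeffding--Azuma inequality.} Let $M_0,\dots,M_m$ be a martingale in which each $M_j$, $j\ge1$, lies in an interval of length $b$ determined by the past. Then for all $u\ge0$ \citep[see][Lem.~A.7]{CBL06},
\begin{equation}\label{eq:azuma}
\Prob\big(|M_m-M_0|\ge u\big)\le2\exp\big(-2u^2/(mb^2)\big).
\end{equation}

\section{The High Confidence Tree algorithm}\label{s:alg}

\noindent\textbf{Statistics.} The parameters are $c,c_1>0$ and $\delta\in(0,1)$. Let $t^+$ be the least power of two larger than $t$, and let
\[
\Lambda_t=c^2\max\Big\{0,\ \log\frac{t^+}{c_1\delta}\Big\},\qquad \tau_v(t)=\Lambda_t/\eps_v^2 .
\]
Both are nondecreasing in $t$. Let $T_v(s)$ be the number of steps among $1,\dots,s$ spent at node $v$. The algorithm keeps a finite subtree, initially the root and its children. At step $t$, with $T_v=T_v(t-1)$ and $\widehat\mu_v$ the average of these $T_v$ rewards, it uses the values
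\[
U_v=\widehat\mu_v+\eps_v+\sqrt{\Lambda_t/T_v},\qquad
B_v=\begin{cases}U_v&\text{if $v$ is a leaf,}\\
\min\{U_v,\ \max_{w\text{ child of }v}B_w\}&\text{otherwise,}\end{cases}
\]
where $U_v=+\infty$ if $T_v=0$.

\medskip
\noindent\textbf{Episodes.} An episode starting at step $t$ runs as follows.\footnote{The original pseudocode stores $U$ and $B$ and recomputes them when they change, which affects only the running time. We read it in the intended way: the first episode of a node has one pull, and episodes are interrupted when $t$ reaches a power of two.}
\begin{enumerate}
\item Move from the root to a child with the largest $B$-value. Keep descending by this rule while the current node $v$ is not a leaf and has $T_v\ge\tau_v(t)$. Select the node $v$ at which the descent stops.
\item Pull $x_v$ for $m$ steps, where $m=1$ in \HCTiid{} and $m=\min\{\max(1,T_v),\,t^+-t\}$ in \HCTgamma{}.
\item Advance $t$ by $m$. If $v$ is a leaf whose count is now at least $\tau_v(t)$, add its two children.
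\end{enumerate}
At the moment it is selected, a node satisfies
\begin{equation}\label{eq:under}
T_v\le\tau_v(t).
\end{equation}
For an internal node this is the stopping rule. A leaf either has no pulls, or failed the test in item~3 after its latest episode, and thresholds never decrease.

\section{Theoretical Analysis}\label{s:main}

We first isolate the deterministic part of the argument. Let $S_v(s)$ be the sum of $r_t-f(x_v)$ over the steps $t\le s$ spent at $v$. Put $t_0=c_1^{9/2}$ and define the event
\[
\calE=\Big\{\text{for all }t\ge t_0:\quad \Lambda_t\ge1,\ \text{ and }\ S_v(s)^2\le\Lambda_t\,T_v(s)\ \text{ for all $v$ and all }s<t^+\Big\}.
\]

\begin{lemma}[Regret on $\calE$]\label{lem:det}
Let Asm.~\ref{asm:smooth} and~\ref{asm:dim} hold. On $\calE$, both variants satisfy, for every $n\ge1$,
\begin{equation}\label{eq:bound}
R_n\le24\,(AL)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}+\frac{16L}{\rho\nu_1}+2t_0,
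\qquad\text{where}\quad A=\frac{C(\nu_1/\nu_2)^d}{\rho(1-\rho)},\quad L=\max\{\Lambda_n,\nu_1^2\}.
\end{equation}
\end{lemma}

What remains is to show that $\Prob(\calE)\ge1-\delta$. For unbiased rewards this is routine.

\begin{theorem}[Regret bound of \HCTiid{}]\label{thm:iid}
Let $\E[r_t\mid\F_{t-1}]=f(x_t)$ for all $t$, let Asm.~\ref{asm:smooth} and~\ref{asm:dim} hold, and let $c\ge2$. With probability at least $1-\delta$, \HCTiid{} satisfies \eqref{eq:bound} for all $n$.
\end{theorem}

For correlated rewards we use the following lemma, which rests on \eqref{eq:cs}.

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let Asm.~\ref{asm:mix} hold and put $\sigma=3\Gamma+1$. With probability at least $1-\delta$, \HCTgamma{} satisfies
\[
S_v(n)^2\le\sigma^2\,T_v(n)\log\big((n^+)^7/\delta\big)\qquad\text{for all nodes $v$ and all }n\ge1 .
\]
\end{lemma}

\begin{theorem}[Regret bound of \HCTgamma{}]\label{thm:corr}
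Let Asm.~\ref{asm:mix}--\ref{asm:dim} hold and let $c\ge3(3\Gamma+1)$. With probability at least $1-\delta$, \HCTgamma{} satisfies \eqref{eq:bound} for all $n$. In particular, simultaneously for all $n\ge2$,
\[
R_n\le O\Big(\big(\log(n/\delta)\big)^{1/(d+2)}\,n^{(d+1)/(d+2)}\Big),
\]
with a constant that depends on neither $n$ nor $\delta$.
\end{theorem}

\noindent\textbf{Remark (the constants).} \citet{ALB14} take $c=3(3\Gamma+1)/\sqrt{1-\rho}$ in their Sect.~3, twice this value in their App.~B.2, and $c=2/\sqrt{1-\rho}$ for \HCTiid{}. All three choices are covered, with any $c_1>0$. The leading term grows like $(1+\Gamma)^{2/(d+2)}$, as it does in their explicit bound. The factor $1/\sqrt{1-\rho}$ in $c$, which paid for the union bound over a complete tree, turns out to be unnecessary.

\medskip
\noindent\textbf{Remark (the sources of the proof).} In Lem.~\ref{lem:det}, the optimism step is that of \citet{BMSS11} and \citet{ALB14}, and the latter already use the pulls of a parent to pay for its deep children. Looking only at the last selection of an arm is borrowed from the zooming analysis of \citet{KSU08}. In Lem.~\ref{lem:conc}, the martingale within one episode is that of \citet[App.~B.1]{ALB14}, which extends an argument of \citet{ALB13}. Potentials of the form $\exp(S^2/T)$ are familiar from the method of mixtures \citep{PKL04}. We have not seen one controlled episode by episode through \eqref{eq:cs}.

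\section{Discussion and Future Work}\label{s:discuss}

Since the algorithm is unchanged, Thm.~\ref{thm:corr} also gives the guarantee for policy search in \citet[Sect.~5]{ALB14}. The proof of Lem.~\ref{lem:conc} does not involve the tree. It needs only that the length of an episode is known when the episode starts, and that each arm has logarithmically many episodes. It should therefore be useful for other algorithms that double their sample sizes. Like the original analysis, ours requires $\Gamma$, $\nu_1$ and $\rho$ to be known, and we do not address adaptation to them.

\appendixpage
\appendix

\section{Proof of Lem.~\ref{lem:det} and Thm.~\ref{thm:iid}}

\subsection{Regret under Valid Confidence Intervals}\label{app:det}

\begin{proof}[Proof of Lem.~\ref{lem:det}]
\textbf{Step 1: Optimism.} Consider an episode starting at $t\ge t_0$, and write $T_w=T_w(t-1)$. On $\calE$, every node with $T_w\ge1$ has $|\widehat\mu_w-f(x_w)|\le\sqrt{\Lambda_t/T_w}$. By Asm.~\ref{asm:smooth}, every node whose cell contains $x^*$ therefore has $U_w\ge f^*$. By induction upward from the leaf containing $x^*$, these nodes also have $B_w\ge f^*$.

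Hence the first move of the descent reaches a $B$-value of at least $f^*$. Later moves cannot decrease this value, since $B_w$ is at most the larger $B$-value of the children of $w$. So every non-root node $w$ on the descent has $U_w\ge B_w\ge f^*$, which gives
\begin{equation}\label{eq:gap}
\Delta_w\le\eps_w+2\sqrt{\Lambda_t/T_w}\qquad\text{if }T_w\ge1 .
\end{equation}

\textbf{Step 2: The regret of one node.} We have $R_n=\sum_vR^v$ over the nodes pulled by step $n$, where
\[
R^v=T_v(n)\Delta_v-S_v(n).
\]
Fix such a node $v$, and let $t\le n$ be the start of its last episode. The nodes with $t<t_0$ are pulled only before step $2t_0$, so together they cost at most $2t_0$. From now on assume $t\ge t_0$. We claim that
\begin{equation}\label{eq:node}
R^v\le\tfrac{16}{3}\sqrt{\Lambda_t\,T_v(n)}\le 8L/\eps_v .
\end{equation}
Let $T=T_v(t-1)$. If $T=0$, then $T_v(n)=1$ and $R^v\le1\le\sqrt{\Lambda_t}$. Otherwise $T_v(n)\le2T$, and \eqref{eq:under} and \eqref{eq:gap} give
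\[
\Delta_v\le3\sqrt{\Lambda_t/T}\le3\sqrt{2\Lambda_t/T_v(n)} .
\]
The episode ends before step $t^+$, so $|S_v(n)|\le\sqrt{\Lambda_tT_v(n)}$ on $\calE$. As $3\sqrt2+1\le16/3$, the first inequality of \eqref{eq:node} follows. The second holds because $\Lambda_t\le L$ and, by \eqref{eq:under}, $T_v(n)\le\max\{1,2\tau_v(t)\}\le2L/\eps_v^2$.

If the parent $p$ of $v$ is not the root, the descent passed through it, so $T_p(t-1)\ge\Lambda_t/\eps_p^2>0$. With \eqref{eq:gap} this gives
\begin{equation}\label{eq:parent}
\Delta_p\le3\eps_p\qquad\text{and}\qquad\Lambda_t\le\eps_p^2\,T_p(n).
\end{equation}

\textbf{Step 3: The sum over nodes.} By \eqref{eq:node}, the nodes of depth one cost at most $16L/(\rho\nu_1)$. Fix $\eta>0$ and split the other nodes according to their parent $p$.

Suppose $\eps_p>\eta$. By \eqref{eq:parent} and Asm.~\ref{asm:dim} there are at most $C(\nu_2\rho^h)^{-d}$ such parents at depth $h$. By \eqref{eq:node}, their children cost at most
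\[
\sum_{h:\ \nu_1\rho^h>\eta}2C(\nu_2\rho^h)^{-d}\,\frac{8L}{\nu_1\rho^{h+1}}
=16(1-\rho)AL\sum_{h:\ \nu_1\rho^h>\eta}(\nu_1\rho^h)^{-(d+1)}\le16AL\,\eta^{-(d+1)} .
\]

Suppose $\eps_p\le\eta$. Then \eqref{eq:node} and \eqref{eq:parent} give
\[
R^v\le\tfrac{16}3\,\eta\sqrt{T_p(n)T_v(n)}\le\tfrac83\,\eta\,\big(T_p(n)+T_v(n)\big).
\]
A node occurs at most once as $v$ and at most twice as $p$, and all counts sum to $n$. So these nodes cost at most $8\eta n$. Choosing $\eta=(AL/n)^{1/(d+2)}$ yields \eqref{eq:bound}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:iid}}\label{app:iid}

\begin{proof}
Number the nodes in the order of their first pull. Each node is selected before its reward is drawn, so the successive centered rewards of the $j$-th node, padded with zeros if they are finitely many, are martingale differences of range one. By \eqref{eq:azuma}, the squared sum of the first $m$ of them exceeds $\frac m2\log\big(2j(j+1)m(m+1)/\delta\big)$ with probability at most $\delta/\big(j(j+1)m(m+1)\big)$. These bounds sum to $\delta$ over $j,m\ge1$.

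Before step $t^+$ only $j,m<t^+$ occur. So, outside these events, $S_v(s)^2\le\frac12T_v(s)\log\big((t^+)^5/\delta\big)$ for all $v$ and $s<t^+$. For $t\ge t_0$ we have $(t^+)^2\ge\max\{1,c_1^9\}\ge c_1^8$, and therefore
\[
\Lambda_t\ge\tfrac12\log\frac{(t^+)^8}{(c_1\delta)^8}\ge\tfrac12\log\frac{(t^+)^5}{\delta}\ge1 .
\]
Thus $\Prob(\calE)\ge1-\delta$, and Lem.~\ref{lem:det} applies.
\end{proof}

\section{Correlated Bandit Feedback}\label{app:corr}

\subsection{Concentration from a Single Potential}

\begin{proof}[Proof of Lem.~\ref{lem:conc}]
\textbf{Step 1: One episode.} Condition on a history of length $s$, and suppose that a fixed arm $x$ is then pulled a fixed number $m\ge1$ of times. Let $Y=\sum_{t=s+1}^{s+m}(r_t-f(x))$ and $Z=Y^2/(\sigma^2m)$.

By Asm.~\ref{asm:mix}, the martingale $M_j=\E[Y\mid\F_{s+j}]$ is within $\Gamma$ of the sum of the first $j$ terms of $Y$. Hence $|M_0|\le\Gamma$, and given $\F_{s+j-1}$ the variable $M_j$ lies in an interval of length $2\Gamma+1$. Since $M_m=Y$, inequality \eqref{eq:azuma} gives, for $z\ge1$,
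\[
\Prob(Z>z)\le\Prob\big(|M_m-M_0|>(2\Gamma+1)\sqrt{mz}\big)\le2e^{-2z}.
\]
Consequently
\begin{equation}\label{eq:four}
\E\,e^Z\le e+\int_1^\infty e^z\,\Prob(Z>z)\,dz\le e+2/e<4 .
\end{equation}

\textbf{Step 2: The potential.} Fix $n$ and stop the run after step $n$, shortening the last episode if necessary. The node and the length of each episode are still determined by the history at its start, so \eqref{eq:four} holds conditionally on that history. Between episodes, let $S_v$, $T_v$ and $K_v$ be the current centered sum, number of pulls and number of episodes of $v$, and put
\[
W=\sum_{v:\ T_v\ge1}4^{-K_v}\exp\Big(\frac{S_v^2}{\sigma^2T_v}\Big).
\]
An episode at a new node adds the term $e^Z/4$. An episode at a node that was pulled before multiplies its term by at most $e^Z/4$, because
\[
\frac{(S_v+Y)^2}{T_v+m}\le\frac{S_v^2}{T_v}+\frac{Y^2}{m}.
\]
No other term changes. By \eqref{eq:four}, each episode thus increases $W$ by at most $1$ in conditional expectation. Initially $W=0$, and there are at most $n$ episodes, so the final value $W(n)$ satisfies $\E\,W(n)\le n$.

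By Markov's inequality, $W(n)>n^2(n+1)/\delta$ has probability at most $\delta/(n(n+1))$. These bounds sum to $\delta$, and $n+1\le n^+$. Hence, with probability at least $1-\delta$, we have $W(n)\le(n^+)^3/\delta$ for every $n$.

\textbf{Step 3: The number of episodes.} Let $q=\log_2n^+$. Call an episode of $v$ \emph{full} if its length is $\max(1,T_v)$. After $k$ full episodes $v$ has at least $2^{k-1}$ pulls, so it has at most $q$ of them. Any other episode ends at step $n$ or at one of the steps $2^j-1$ with $1\le j<q$, so there are at most $q$ of these as well. Therefore $4^{K_v}\le4^{2q}=(n^+)^4$. On the event of Step~2, every node with $T_v(n)\ge1$ satisfies
\[
\exp\Big(\frac{S_v(n)^2}{\sigma^2T_v(n)}\Big)\le(n^+)^4\,W(n)\le\frac{(n^+)^7}{\delta}.
\]
For the remaining nodes $S_v(n)=0$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:corr}}

\begin{proof}
For $t\ge t_0$ we have $(t^+)^2\ge c_1^9$. Since $c^2\ge9\sigma^2$,
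\[
\Lambda_t\ge\sigma^2\log\frac{(t^+)^9}{(c_1\delta)^9}\ge\sigma^2\log\frac{(t^+)^7}{\delta}\ge1 .
\]
As $1\le s<t^+$ implies $s^+\le t^+$, Lem.~\ref{lem:conc} gives $\Prob(\calE)\ge1-\delta$. On $\calE$, Lem.~\ref{lem:det} gives \eqref{eq:bound} for all $n$.

For $n\ge2$ we have $L=O(\log(n/\delta))$. If $\log(n/\delta)\le n$, all three terms of \eqref{eq:bound} are of at most the stated order. Otherwise the stated bound follows from $R_n\le n$.
\end{proof}

\end{document}
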